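\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corr}[theorem]{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global optimality of local minima in deep nonlinear networks:\\ a sharp smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the risk landscape of deep nonlinear networks whose layers range over spaces of functions. Known optimality conditions in this setting require near-identity layers or full-rank Jacobians. We prove that every local minimum in the $C^1$ topology attains the Bayes risk. This holds for any depth, widths and connectivity of the layers, any bounded input distribution, and any smooth convex loss. In stronger topologies a critical exponent appears: for two-layer Kolmogorov--Arnold networks of any width with $d$ inputs, the conclusion holds in $C^\alpha$ if and only if $\alpha<d/(d-1)$. We then pass to parameter space. For fully connected analytic blocks, finitely many added neurons destabilize any suboptimal point of the population risk, even behind a bottleneck of width one. In contrast, spline Kolmogorov--Arnold networks have spurious local minima that survive every grid refinement, and that are optimal within a radius of exact order $N^{-d/(d-1)}$ at grid spacing $1/N$.
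\end{abstract}

\section{Introduction}

Training a deep network can be nonconvex for two reasons: each layer is parametrized nonlinearly, and the layers are composed. For linear layers and the squared loss, composition creates no bad local minima \citep{baldi,kawaguchi}, and \citet{yun18} gave a checkable test that separates the global minima from the saddle points. Finite nonlinear networks do have spurious local minima \citep{safran,yun19}. Positive results for them typically use a layer as wide as the sample \citep{nguyen17,nguyen19,venturi}, or the freedom to add whole subnetworks in parallel \citep{haeffele}.

To isolate the effect of composition, one can let each layer range over a space of functions. \citet{bartlett} proved that critical points in function space are global minima when all layers are near the identity. \citet{yun18} replaced this condition by rank and invertibility conditions on partial compositions. \citet{lu} proved a related theorem for a mean-field residual network, whose flow is invertible by construction. These are first-order arguments, and they say nothing when the network discards information, as it must at a bottleneck. For bottlenecks, the closest result is that of \citet{duchamp}, who showed that principal curves in the plane are saddle points; \citet{gerber} carried this observation over to autoencoders. For Kolmogorov--Arnold networks (KANs), whose trainable objects are literally functions \citep{liu}, convergence is known for overparametrized two-layer models \citep{gao}.

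The work of \citet{yun18} thus leaves two questions. Is every local minimum global in function space, as it is for linear networks? And, as those authors ask explicitly, how is the landscape in function space related to the landscape in parameter space?

\subsection{Our contributions}

\begin{itemize}
\item We answer the first question without any rank, invertibility or width condition. Theorem~\ref{thm:main} shows that every $C^1$-local minimum attains the Bayes risk, and that this persists in $C^\alpha$ up to an explicit exponent determined by the architecture. Theorem~\ref{thm:conn} shows that the strict sublevel sets are connected when the input has a density.

\item We show that the dependence on the topology is real, and we locate the transition. Two-layer KANs of every width have spurious local minima in $C^\alpha$ exactly when $\alpha\ge d/(d-1)$ (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:kan}).

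\item We address the second question for two kinds of architecture, with opposite outcomes. With fully connected analytic blocks and the squared loss, adding finitely many neurons opens a strictly decreasing path from any suboptimal network to near the Bayes risk, while all bottlenecks stay fixed (Theorem~\ref{thm:dense}). With spline KANs, no grid refinement removes our local minima, and the critical exponent is the rate at which their radius of optimality shrinks (Theorem~\ref{thm:spline}).
\end{itemize}

\section{Global optimality conditions in function space}

In this section we set up the problem and state the main results.

\subsection{Problem formulation and notation}

Consider a network with $H\ge1$ hidden layers and widths $d_x=d_0,d_1,\dots,d_{H+1}=d_y$. For each layer $i$, fix a family $\mc S_i$ of $c_i$ subsets of $\{1,\dots,d_{i-1}\}$ whose union is the whole set. The layer is
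\[
h_i(z)=\sum_{S\in\mc S_i}\varphi_{i,S}(z_S),\qquad \varphi_{i,S}\in C^2(\reals^S,\reals^{d_i}),
\]
and the \emph{components} $\varphi_{i,S}$ are the optimization variables. If every $c_i=1$, the layers are arbitrary maps, as in \citet{yun18}; we call this case \emph{fully connected}. If every $\mc S_i$ consists of the singletons, the network is a KAN. We write $h$ for the tuple of components and $F=h_{H+1}\circ\cdots\circ h_1$, and we minimize
\[
L(h)=\E\,\ell(F(X),Y).
\]
The Bayes risk $L^*$ is the infimum of $\E\,\ell(f(X),Y)$ over all measurable $f$.

\paragraph{Assumptions.}
The input $X$ is bounded. The loss $\ell(y,Y)\ge0$ is convex and $C^2$ in $y$, and $\sup_{|y|\le M}(\ell+|\nabla\ell|+|\nabla^2\ell|)$ is integrable for every $M$. Examples are cross-entropy and the squared loss $\frac12|y-Y|^2$ with $\E|Y|^2<\infty$. Empirical distributions are allowed. By truncation and approximation, bounded continuous $f$ suffice in the definition of $L^*$.

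\paragraph{Notation.}
Let $h_{i:j}=h_i\circ\cdots\circ h_j$, which is the identity if $i<j$, and let $Z_i=h_{i:1}(X)$. We write $J[f]$ for the Jacobian of $f$ and $e_k$ for the coordinate vectors. Define the residual and its backpropagated versions by
\[
r=\E[\nabla\ell(F(X),Y)\mid X],\qquad \rho_i=J[h_{H+1:i+1}](Z_i)^Tr .
\]
By convexity, $r=0$ almost surely implies $L(h)=L^*$.

Set $\|u\|_{C^1}=\sup|u|+\sup|Du|$. For $1<\alpha\le2$, set $\|u\|_{C^\alpha}=\|u\|_{C^1}+[Du]_{\alpha-1}$, where $[\cdot]_{\alpha-1}$ is the H\"older seminorm. We call $h$ a \emph{$C^\alpha$-local minimum} if there is $\eta>0$ such that $L(h+u)\ge L(h)$ whenever all components of $u$ are $C^2$ and have $C^\alpha$ norm at most $\eta$. Increasing $\alpha$ shrinks the neighborhoods, so it can only create local minima. The letter $C$ denotes constants that may change from line to line.

\subsection{Local minima and the critical exponent}

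\begin{theorem}\label{thm:main}
Let $K=c_1+\dots+c_H$, and let $\alpha\in[1,2]$ satisfy $(K-1)\alpha<K$. Then every $C^\alpha$-local minimum $h$ has $L(h)=L^*$. In particular, this holds for $\alpha=1$ in every architecture.

Moreover, if $J[h_{H+1:j+2}](Z_{j+1})$ has rank $d_y$ almost surely for some $j\in\{1,\dots,H\}$, then $K$ may be replaced by $c_1+\dots+c_j$.
\end{theorem}

If no network attains $L^*$, the theorem says that there are no local minima at all. For a two-layer KAN with $d$ inputs we have $K=d$, whatever the width. The next theorem shows that the conclusion then fails exactly at the endpoint.

\begin{theorem}\label{thm:sharp}
Let $d\ge2$ and $n\ge1$. Let $X$ be uniform on $[-1,1]^d$ and let $\ell$ be the squared loss. There are $w_1,\dots,w_n\in\reals^d$ and $\eta_0>0$ with the following property. Suppose $g\in C^2(\reals)$ agrees with a polynomial near $0$, and $|g'-\sinh|\le\eta_0$ on $[-1,1]$. Let $h$ be the two-layer KAN
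\[
F(x)=\sum_{q=1}^n g\Big(\sum_{p=1}^d w_{qp}x_p\Big).
\]
Then there is a smooth function $R$ such that, for $Y=F(X)+R(X)$, the network $h$ is a $C^{d/(d-1)}$-local minimum and $L(h)>\inf L=0$.
\end{theorem}

For example, $g$ can be a polynomial or a cubic spline.

\begin{corr}\label{cor:kan}
Consider KANs with $d\ge2$ inputs and a scalar output, and let $\alpha\in[1,2]$.
\begin{enumerate}
\item Let $H=1$ and fix any width. All $C^\alpha$-local minima are global, for all data and losses, if and only if $\alpha<d/(d-1)$.
\item Fix any depth and widths, and let $X$ have a density. If $\alpha<d/(d-1)$, every $C^\alpha$-local minimum with real analytic components and nonconstant $F$ is global. When $d_1=1$, this exponent is optimal at every depth.
\end{enumerate}
\end{corr}

The minima of Theorem~\ref{thm:sharp} are not protected by a barrier of positive height. This follows from a global statement, which we prove in Appendix~\ref{apdx:conn}.

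\begin{theorem}\label{thm:conn}
Let $X$ have a density. In any architecture, let each component range over a linear space of continuous functions that is dense for locally uniform convergence. Then for every $\bar L>L^*$ the set $\{L<\bar L\}$ is nonempty, and any two of its points are joined by a polygonal path inside it.
\end{theorem}

\paragraph{Remarks.}
The theorems of \citet{bartlett} and \citet{yun18} concern all critical points. Without their hypotheses suboptimal critical points exist, so local minima are the appropriate objects. The analogue of Theorem~\ref{thm:main} for linear layers is false, since a bottleneck and a general convex loss can produce spurious minima \citep{trager}.

The exponent comes from a balance of two terms. A perturbation of amplitude $a$ and frequency $\omega$ has $C^\alpha$ norm of order $a\omega^\alpha$, and it costs $O(a^2)$. We put $K+1$ such perturbations in resonance and gain order $a(\omega a)^K$. Small, fast oscillations are used in this spirit by \citet{nash} for isometric embeddings, and by \citet{duchamp} at the level of the second variation. Here the gain is a term of order $K+1$, which the Hessian does not see when $K\ge2$.

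\section{Analysis in function space}

This section proves Theorems~\ref{thm:main} and \ref{thm:sharp} and Corollary~\ref{cor:kan}.

\subsection{An expansion of the risk}

We first expand $L$ with a remainder that involves no derivatives of the perturbation. The proof is a telescoping sum in the style of Lindeberg.

\begin{lemma}\label{lem:expand}
Suppose that $\sup|u_i|\le a\le1$ for every layer $i$. Let $Z_i'$ be the representations computed by $h+u$. Then $|Z_i'-Z_i|\le Ca$ and
\[
\Big|L(h+u)-L(h)-\sum_{i=1}^{H+1}\E\ip{\rho_i}{u_i(Z'_{i-1})}\Big|\le Ca^2,
\]
where $C$ does not depend on $u$.
\end{lemma}
\begin{proof}
We have $Z_i'=h_i(Z'_{i-1})+u_i(Z'_{i-1})$, and $h_i$ is locally Lipschitz. The first claim follows by induction. Put $\Psi_i(z)=\ell(h_{H+1:i+1}(z),Y)$, so that $\Psi_{i-1}=\Psi_i\circ h_i$. The change in the loss is
\[
\Psi_{H+1}(Z'_{H+1})-\Psi_0(X)=\sum_{i=1}^{H+1}\big[\Psi_i(Z_i')-\Psi_i(h_i(Z'_{i-1}))\big].
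\]
Both arguments in the $i$th bracket lie within $Ca$ of $Z_i$. So the bracket equals $\ip{\nabla\Psi_i(Z_i)}{u_i(Z'_{i-1})}+O(a^2)$, with an integrable constant. Finally, $\E[\nabla\Psi_i(Z_i)\mid X]=\rho_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The rank condition is automatic for $j=H$, so it suffices to prove the second statement. Let $K=c_1+\dots+c_j$ and suppose that $L(h)>L^*$. We construct arbitrarily small perturbations that lower the risk.

Since $r$ is not almost surely zero, neither is $\rho_{j+1}$. Polynomials are dense in the continuous functions on the support of $X$, so $\rho_{j+1}$ has nonzero correlation with some monomial in $X$. This monomial factors over the cover $\mc S_1$. After cutting off the factors, we obtain $b_{1,S}\in C_c^\infty(\reals^S)$ and a vector $\nu$ with
\[
\gamma:=\E\Big[\ip{\rho_{j+1}}{\nu}\prod_{S\in\mc S_1}b_{1,S}(X_S)\Big]>0 .
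\]
For $2\le i\le j$, choose $b_{i,S}\in C_c^\infty(\reals^S)$ such that $b_{i,S}(z_S)=1$ for all $z$ within distance $1$ of the support of $Z_{i-1}$.

\paragraph{The perturbation.}
Let $\psi_{i,S}$ be the first coordinate of $\varphi_{i,S}$, with one exception: for each $i\ge2$, pick one $S\ni1$ and subtract $z_1$ from $\psi_{i,S}$. Thus
\begin{equation}\label{eq:phase}
h_i(z)_1=\mathbf 1_{\{i\ge2\}}\,z_1+\sum_{S\in\mc S_i}\psi_{i,S}(z_S).
\end{equation}
Take $K$ independent uniform phases $\beta_{i,S}\in[0,2\pi)$, for $i\le j$ and $S\in\mc S_i$, and let $\bar\beta$ be their sum. For small $a>0$ and large $\omega$, define
\begin{align*}
u_{i,S}(z_S)&=a\,b_{i,S}(z_S)\cos\big(\omega\psi_{i,S}(z_S)+\beta_{i,S}\big)\,e_1\qquad(i\le j),\\
u_{j+1}(z)&=-a\,\mathrm{Re}\big(\ii^{-K}\ee^{\ii(\omega z_1+\bar\beta)}\big)\,\nu .
\end{align*}
The last function is added to a component that sees $z_1$. Later layers are unchanged. The derivatives of order $l\le2$ of these functions are $O(a\omega^l)$, so their $C^\alpha$ norms are $O(a\omega^\alpha)$, uniformly in the phases.

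\paragraph{Averaging over the phases.}
Fix $X$ and put $\kappa=\omega a$. Let $\Theta_0=0$ and $\Theta_i=\omega Z'_{i,1}+\sum_{l\le i}\sum_S\beta_{l,S}$. By \eqref{eq:phase},
\[
\Theta_i-\Theta_{i-1}=\sum_{S\in\mc S_i}\big(\theta_{i,S}+\kappa\, b_{i,S}(Z'_{i-1,S})\cos\theta_{i,S}\big),
\qquad \theta_{i,S}=\omega\psi_{i,S}(Z'_{i-1,S})+\beta_{i,S}.
\]
Given the phases of the earlier layers, the angles $\theta_{i,S}$, $S\in\mc S_i$, are independent and uniform modulo $2\pi$. In particular,
\begin{equation}\label{eq:meanzero}
\E_\beta\,u_i(Z'_{i-1})=0\qquad(i\le j).
\end{equation}
Also, $\frac1{2\pi}\int_0^{2\pi}\ee^{\ii(\theta+t\cos\theta)}d\theta=\ii\mc J(t)$, where $\mc J(t)=t/2+O(t^3)$ is the Bessel function of order one. For small $a$ we have $b_{i,S}(Z'_{i-1,S})=1$ when $i\ge2$. Integrating out the layers in the order $j,j-1,\dots,1$ therefore gives the exact formula
\[
\E_\beta\,\ee^{\ii\Theta_j}=\ii^K\mc J(\kappa)^{K-c_1}\prod_{S\in\mc S_1}\mc J\big(\kappa b_{1,S}(X_S)\big).
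\]
Hence, uniformly in $X$ as $\kappa\to0$,
\begin{equation}\label{eq:signal}
\E_\beta\,u_{j+1}(Z_j')=-a(\kappa/2)^K\Big(\prod_{S\in\mc S_1}b_{1,S}(X_S)+O(\kappa^2)\Big)\nu .
\end{equation}

\paragraph{Choice of scales.}
Lemma~\ref{lem:expand}, \eqref{eq:meanzero} and \eqref{eq:signal} give
\[
\E_\beta L(h+u)-L(h)\le-a(\kappa/2)^K(\gamma-C\kappa^2)+Ca^2 .
\]
Choose $s>\alpha$ with $(K-1)s<K$, set $a=\omega^{-s}$, and let $\omega\to\infty$. Then $a\omega^\alpha\to0$ and $\kappa\to0$, while $\kappa^K/a=\omega^{K-(K-1)s}\to\infty$. The right-hand side is eventually negative, so some choice of phases lowers the risk. Thus $h$ is not a $C^\alpha$-local minimum. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $\Omega=[-1,1]^d$ and $\alpha=d/(d-1)$. In this proof $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2(\Omega)$. We will find $R_0\ne0$ such that every $C^\alpha$-small perturbation changes the output by a function $\Delta$ with
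\begin{equation}\label{eq:goal}
|\ip{R_0}{\Delta}|\le C_*\|\Delta\|^2 .
\end{equation}
This suffices. For $R=R_0/(2C_*)$, the risk changes by $2^{-d}(\frac12\|\Delta\|^2-\ip R\Delta)\ge0$. Also $L(h)>0$, whereas $\inf L=0$ by Theorem~\ref{thm:conn}.

Choose positive numbers $w_{qp}$ that are algebraically independent over $\mathbb Q$ and satisfy $\sum_pw_{qp}\le\frac12$. Write $z_q=w_q\cdot x$. A perturbation consists of inner functions $u_{qp}$ and outer functions $v_q$. With $u_q(x)=\sum_pu_{qp}(x_p)$, we have
\[
\Delta=\sum_q\big[(g+v_q)(z_q+u_q)-g(z_q)\big].
\]
Let $a=a(u)=(\sum_{q,p}\|u_{qp}\|^2_{L^2(-1,1)})^{1/2}$. Call $u$ \emph{normalized} if each $u_{qp}$ has mean zero on $[-1,1]$ and $\ip{u_q}{z_q}=0$ for each $q$. The first lemma shows that the outer functions cannot compensate for a normalized inner perturbation. Its proof is deferred to Appendix~\ref{apdx:coercive}.

\begin{lemma}\label{lem:coercive}
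Let $\Lambda(u,v)=\sum_q[v_q(z_q)+\sinh(z_q)u_q]$. There is $C_0$, depending only on $w_1,\dots,w_n$, such that $a(u)\le C_0\|\Lambda(u,v)\|$ for all normalized $u$ and all continuous $v$.
\end{lemma}

Let $I=[-\delta,\delta]$ be a short interval on which $g$ is a polynomial, of degree at most $m$ with $m\ge n$. Let $B$ be a ball centered at $0$ such that $2B\subset[-\frac12,\frac12]^d$ and all $|z_q|\le\delta/2$ on $2B$. Choose nonzero vectors $\tau_q\perp w_q$ and a nonzero $\chi\in C_c^\infty(B)$, and set
\[
R_0=\partial_{\tau_1}\cdots\partial_{\tau_n}\partial_1^m\partial_2^m\chi .
\]
Taking Fourier transforms shows that $R_0\neq0$. Integration by parts shows that, for all $p,q$, every continuous $f$, and every polynomial $P$ of degree less than $m$,
\begin{equation}\label{eq:orth}
\ip{R_0}{f(z_q)}=0,\qquad \ip{R_0}{P(x)f(x_p)}=0 .
\end{equation}
The second lemma shows that the resonance used in Theorem~\ref{thm:main}, which involves all $d$ inputs, is the only source of a large gain.

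\begin{lemma}\label{lem:transport}
If the $u_{qp}$ are small enough in $C^1[-1,1]$, then for each $q$ and each $f\in C^1(I)$,
\[
|\ip{R_0}{f(z_q+u_q)}|\le C\|f\|_{L^2(I)}\Big(a+\prod_{p=1}^d\|u_{qp}'\|_{L^2(-3/4,3/4)}\Big).
\]
\end{lemma}
\begin{proof}
Substitute $y_p=x_p+u_{qp}(x_p)/w_{qp}$, so that $z_q+u_q=w_q\cdot y$. On $[-\frac12,\frac12]$, write the inverse as $x_p=y_p+k_p(y_p)$. Then
\[
|k_p'|\le1,\qquad \|k_p\|_{L^2}\le Ca,\qquad \|k_p'\|_{L^2}\le C\|u_{qp}'\|_{L^2(-3/4,3/4)}.
\]
The function $\tilde R(y)=R_0(y+k(y))$ is compactly supported in $2B$, and $|\nabla\tilde R|\le C$. Expanding the Jacobian determinant $\prod_p(1+k_p')$ gives
\[
\ip{R_0}{f(z_q+u_q)}=\sum_{A\subset\{1,\dots,d\}}\int\tilde R(y)\,f(w_q\cdot y)\prod_{l\in A}k_l'(y_l)\,dy .
\]
For $A=\emptyset$, \eqref{eq:orth} lets us replace $\tilde R$ by $\tilde R-R_0=O(|k|)$. This term is at most $C\|f\|_{L^2(I)}a$ in absolute value. For $A=\{1,\dots,d\}$, Cauchy--Schwarz and Fubini give the bound $C\|f\|_{L^2(I)}\prod_p\|k_p'\|_{L^2}$.

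In the remaining cases, choose $p\in A$ and $p'\notin A$, and let $\tau=e_p-(w_{qp}/w_{qp'})e_{p'}$. Then
\[
f(w_q\cdot y)\prod_{l\in A}k_l'=\partial_\tau\Big[f(w_q\cdot y)\,k_p\prod_{l\in A\setminus\{p\}}k_l'\Big].
\]
Moving $\partial_\tau$ onto $\tilde R$ bounds this term by $C\|f\|_{L^2(I)}a$.
\end{proof}

We now prove \eqref{eq:goal}. We use only that $\|u_{qp}\|_{C^\alpha[-1,1]}\le\eta$ and $\|v_q\|_{C^1[-2,2]}\le\eta$ for a sufficiently small $\eta$.

\paragraph{Normalization.}
Let $s_q+t_qz_q$ be the orthogonal projection of $u_q$ onto the span of $1$ and $z_q$. Replace $u_q$ by $(u_q-s_q-t_qz_q)/(1+t_q)$, and replace $g+v_q$ by $z\mapsto(g+v_q)(s_q+(1+t_q)z)$. This leaves $\Delta$ unchanged. After redistributing constants among the $u_{qp}$, the perturbation is normalized. Since $s_q,t_q=O(\eta)$ and $g\in C^2$, we still have $\|u_{qp}\|_{C^\alpha[-1,1]}=O(\eta)$ and $\|v_q\|_{C^1[-1,1]}=O(\eta)$.

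\paragraph{Control by the output.}
By the mean value theorem, $|\Delta-\Lambda(u,v)|\le(\eta_0+C\eta)\sum_q|u_q|$. Choose $\eta_0$ small in terms of $C_0,d,n$, and then choose $\eta$ small. Lemma~\ref{lem:coercive} gives
\begin{equation}\label{eq:control}
a\le C\|\Delta\|,\qquad\text{and hence}\qquad\Big\|\sum_qv_q(z_q)\Big\|\le C\|\Delta\| .
\end{equation}
Fix $q$. Choose vectors $\xi_1,\dots,\xi_n$ with $\xi_l\cdot w_q=1$ for all $l$, and $\xi_l\cdot w_l=0$ for $l\ne q$. Take successive finite differences of $\sum_lv_l(z_l)$ with steps $s\xi_1,\dots,s\xi_n$. The result is $(\nabla_s^nv_q)(z_q)$, where $\nabla_s^n$ is the $n$th forward difference with step $s$. For $\delta$ small enough in terms of the $w_l$, integration over $[-\frac12,\frac12]^d$ and \eqref{eq:control} give $\|\nabla^n_sv_q\|_{L^2(I)}\le C\|\Delta\|$ for $0<s\le2\delta$.

Whitney's inequality \citep[Chapter~6]{devore} bounds the $L^2(I)$ distance from a function $v$ to the polynomials of degree less than $n$ by $C_n\sup_{0<s\le|I|}\|\nabla_s^nv\|_{L^2(I)}$. Let $P_q$ be the $L^2(I)$ projection of $v_q$ onto these polynomials. Its coefficients are $O(\eta)$, and
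\begin{equation}\label{eq:outer}
\|v_q-P_q\|_{L^2(I)}\le C\|\Delta\| .
\end{equation}

\paragraph{Conclusion.}
Let $G_q=g+P_q$. On $B$ we have
\[
\Delta=\sum_q\big[P_q(z_q)+G_q'(z_q)u_q+O(u_q^2)+(v_q-P_q)(z_q+u_q)\big].
\]
The first two terms in the bracket are orthogonal to $R_0$ by \eqref{eq:orth}. The third contributes $O(a^2)$. For the fourth, note that for $|x|\le\frac34$ and $0<s\le\frac14$,
\[
|u_{qp}'(x)|\le s^{-1}|u_{qp}(x+s)-u_{qp}(x)|+s^{\alpha-1}[u_{qp}']_{\alpha-1}.
\]
Taking $s=a^{1/\alpha}$ gives $\|u'_{qp}\|_{L^2(-3/4,3/4)}\le Ca^{1-1/\alpha}=Ca^{1/d}$; this bound is trivial if $a=0$. The product in Lemma~\ref{lem:transport} is therefore at most $Ca$. By \eqref{eq:control} and \eqref{eq:outer},
\[
|\ip{R_0}\Delta|\le Ca^2+Ca\|\Delta\|\le C_*\|\Delta\|^2 .
\]
This proves \eqref{eq:goal} and the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:kan}}

Part 1 combines the two theorems. For part 2, the map $x\mapsto J[h_{H+1:3}](h_{2:1}(x))$ is analytic. It is not identically zero, because $F$ is nonconstant. So it has rank one almost everywhere, and Theorem~\ref{thm:main} applies with $j=1$ and $K=d$.

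For optimality, take the example of Theorem~\ref{thm:sharp} with $n=1$ and a nonconstant polynomial $g$. Let the intermediate layers be $z\mapsto z_1e_1$ and let the last layer be $z\mapsto g(z_1)$. A $C^1$-small perturbation of these layers changes $h_{H+1:2}=g$ by a small amount in $C^1[-2,2]$. This is all that the proof above required of the outer perturbation. \qed

\section{Extension to parameter space}

We now ask whether enlarging a finite model removes a given local minimum. The proofs are in Appendix~\ref{apdx:param}.

\subsection{Problem formulation and notation}

For fully connected networks, let $h_i$ range over a linear space $\mc F_i$ of real analytic maps. We assume that $\mc F_i$ contains the constants and is dense in $C^k$ on compact sets for every $k$. Put $\mc F=\prod_i\mc F_i$. The main example is the space of \emph{blocks}
\[
h_i(z)=\sum_{l=1}^{M}a_l\,\sigma(w_l\cdot z+b_l),\qquad a_l\in\reals^{d_i},\quad M<\infty,
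\]
where $\sigma$ is analytic and not a polynomial, such as $\tanh$, softplus or GELU. This space has the required density property by \citet[Theorem~4.1]{pinkus}.

For KANs, let every univariate function be a spline of degree $k$ with knots $t_0+\mathbb Z/N$, where $t_0$ is a fixed irrational number. The parameters are the B-spline coefficients. The \emph{radius of optimality} $\varrho_N(h)$ is the supremum of those $\varrho$ for which no change of the coefficients by at most $\varrho$ each lowers the risk.

\subsection{Local minima under widening and grid refinement}

\begin{theorem}\label{thm:dense}
Consider a fully connected network of any depth and widths. Let $X$ have a density, and let $h\in\mc F$ satisfy $L(h)>L^*$.
\begin{enumerate}
\item If $h_{H:1}$ is nonconstant, the Hessian of $L$ at $h$ is negative in some direction of $\mc F$.
\item In all cases, there is a finite-dimensional subspace $V\subset\mc F$ such that $h$ is not a local minimum of $L$ on $h+V$.
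\item For the squared loss and every $\bar L>L^*$, there is a continuous path from $h$, inside a finite-dimensional affine subspace of $\mc F$, along which $L$ strictly decreases to a value below $\bar L$.
\end{enumerate}
\end{theorem}

For blocks, these statements concern an ordinary finite network. We add finitely many neurons with zero outgoing weights, and then move only those weights. The widths $d_1,\dots,d_H$ do not change, so the new neurons cannot bypass a bottleneck.

\begin{theorem}\label{thm:spline}
In Theorem~\ref{thm:sharp}, take $g$ to be a spline of degree $k\ge3$ on a grid of spacing $1/N_0$, and fix the resulting network $h$ and data distribution. There is $c>0$ such that
\[
\varrho_N(h)\ge cN^{-d/(d-1)}
\]
for every multiple $N$ of $N_0$. If $k\ge d+1$, then also $\varrho_N(h)\le CN^{-d/(d-1)}$ for all large such $N$.
\end{theorem}

The infimum of the risk over these spline networks tends to zero as $N\to\infty$, by Theorem~\ref{thm:conn} and spline approximation. Yet $h$ remains a local minimum, with the same positive risk, under every such grid extension in the sense of \citet{liu}.

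\paragraph{Discussion and future work.}
Our results describe the landscape, and they do not prove that a gradient method converges. We give no bound on the number of neurons in Theorem~\ref{thm:dense}, and we do not treat regularization or weight sharing. The exponent in Theorem~\ref{thm:main} is shown to be optimal only in the cases of Corollary~\ref{cor:kan}. It would be interesting to determine it for deep and wide KANs, and to find its analogue for convolutional and attention layers.

\appendix

\section{Analysis in parameter space}\label{apdx:param}

\subsection{Proof of Theorem~\ref{thm:dense}, part 1}

This is a high-frequency second variation, in the spirit of \citet{duchamp}. Let $M=J[h_{H:2}](Z_1)$. It is an analytic function of $X$, and it is not identically zero because $h_{H:1}$ is nonconstant. So $M\ne0$ almost surely, and there are indices for which $\xi=r_\mu M_{kl}$ satisfies $\E|\xi|>0$.

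Let $u(x)=b(x)e_l$, with $b$ smooth and $0\le b\le1$, and let $v(z)=\sin(\omega z_k+\beta)e_\mu$. Let $\Phi(s,t)$ be the risk after adding $su$ to $h_1$ and $tv$ to $h_{H+1}$. At the origin, uniformly in $b$, $\omega$ and $\beta$,
\[
\Phi_{ss}=O(1),\qquad\Phi_{tt}=O(1),\qquad\Phi_{st}=\omega\,\E\big[b(X)\,\xi\cos(\omega Z_{H,k}+\beta)\big]+O(1).
\]
The expected positive part of $\xi\cos(\omega Z_{H,k}+\beta)$ has average $\E|\xi|/\pi$ over $\beta$. So for each $\omega$ we can choose $\beta$, and then $b$ close to an indicator, such that $\Phi_{st}\ge\omega\E|\xi|/4-C$. For large $\omega$ the Hessian of $\Phi$ has negative determinant. This persists when $u$ and $v$ are replaced by close $C^1$ approximations in $\mc F_1$ and $\mc F_{H+1}$. \qed

\subsection{Proof of Theorem~\ref{thm:dense}, part 2}

By part 1, we may assume that $h_{H:1}$ is a constant $z^*$. Suppose that $h$ is a local minimum on $h+V$ for every finite-dimensional $V$. As in the linear theory \citep{kawaguchi}, we first move along directions that preserve the risk.

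Let $Q_j=h_{H:j+1}$, and let $m\in\{1,\dots,H\}$ be the least index for which $Q_m$ is nonconstant. Then $Q_{m-1}\equiv z^*$, and $Q_j$ is nonconstant for all $j\ge m$. There are $f_i\in\mc F_i$, $i<m$, such that
\begin{equation}\label{eq:informative}
\E[r\mid f_{m-1:1}(X)]\text{ is not almost surely zero.}
\end{equation}
This is clear for $m=1$. For $m\ge2$, choose $\xi$ with $\E[r\,\ee^{\ii\xi\cdot X}]\ne0$, and approximate linear layers whose composition has first coordinate $\xi\cdot x$.

For $s\in\reals$, form $h^s$ by replacing $h_i$ with $(1-s)h_i+sf_i$ for $i<m$. Denote its representations by $Z_j^s$. Since $Z^s_H=z^*$, neither the risk nor $r$ depends on $s$. We prove by downward induction on $j=H,\dots,m-1$ that
\begin{equation}\label{eq:induct}
\E[r\mid Z_j^s]=0\quad\text{for all }s .
\end{equation}
The case $j=m-1$, $s=1$ contradicts \eqref{eq:informative}. For $j=H$ the claim is $\E r=0$, which follows by adding constants to the last layer.

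Assume \eqref{eq:induct} for some $j\ge m$. Let $k\ge1$ be the least integer such that $T^s=D^kQ_j(Z^s_j)/k!$ is not identically zero as a function of $(s,x)$. Such a $k$ exists because $Q_j$ is analytic and nonconstant. Take $w\in\mc F_j$ and $v\in\mc F_{H+1}$ with $v(z^*)=0$. Starting from $h^s$, add $tw$ to layer $j$ and $\tau v$ to the last layer. The risk changes by $t^k(A_s(w)+\tau B_s(w,v))+O(t^{k+1})$, where
\begin{align*}
A_s(w)&=\E\big\langle r,\;J[h_{H+1}](z^*)\,T^s[w(Z^s_{j-1})^{\otimes k}]\big\rangle,\\
B_s(w,v)&=\E\big\langle r,\;J[v](z^*)\,T^s[w(Z^s_{j-1})^{\otimes k}]\big\rangle .
\end{align*}
Local minimality in the three variables $(s,t,\tau)$ implies, on letting $t\downarrow0$,
\begin{equation}\label{eq:sign}
A_s(w)+\tau B_s(w,v)\ge0\quad\text{for all small }|s|,|\tau|,
\end{equation}
where the meaning of ``small'' depends on $w$ and $v$.

We show that $A_s$ vanishes. For smooth $w$, let $A^{(n)}(w)$ be the $n$th derivative of $A_s(w)$ at $s=0$. It is continuous under $C^n$ convergence of $w$ on compact sets. Suppose that $A^{(l)}\equiv0$ for all $l<n$. By \eqref{eq:sign} with $\tau=0$ and $s\downarrow0$, we have $A^{(n)}(w)\ge0$ on $\mc F_j$, and by density for all smooth $w$. For a vector $\nu$ and a smooth function $\chi$ with values in $(0,1)$,
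\[
A_s(\chi^{1/k}\nu)+A_s((1-\chi)^{1/k}\nu)=A_s(\nu)=0,
\]
where the last equality uses \eqref{eq:induct}. Hence $A^{(n)}(\chi^{1/k}\nu)=0$. Now $A^{(n)}(w)$ is linear in the tensor field $w^{\otimes k}$, and on any ball the fields $\chi\nu^{\otimes k}$ span all smooth symmetric $k$-tensor fields. So $A^{(n)}\equiv0$. By induction on $n$ and analyticity in $s$, we get $A_s(w)=0$ for all $s$ and all $w\in\mc F_j$.

Since $\tau$ can have either sign, \eqref{eq:sign} now gives $B_s(w,v)=0$ for small $s$, and by analyticity for all $s$. By density this holds for all smooth $w$, and the matrix $J[v](z^*)$ is arbitrary. As $T^s$ is a function of $Z^s_{j-1}$, it follows that $\E[r\mid Z^s_{j-1}]\otimes T^s=0$ almost surely. For $s$ outside a discrete set, $T^s$ is a nonzero analytic function of $x$, so $T^s\ne0$ almost surely. For these $s$ we have $\E[r\,\chi(Z^s_{j-1})]=0$ for every continuous $\chi$. By continuity this holds for all $s$, which is \eqref{eq:induct} for $j-1$. \qed

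\subsection{Proof of Theorem~\ref{thm:dense}, part 3}

Let $L_0=L(h)$. We may assume that $\bar L<L_0$. The curve selection lemma \citep{loj} states that if $f$ is real analytic, then any point in the closure of $\{f<0\}$ is the start of a continuous arc that otherwise lies in $\{f<0\}$. We apply it to $L-L_0$, which is analytic on the space $h+V$ from part 2. We then extend the arc inside $\{L<L_0\}$ by Theorem~\ref{thm:conn}. This yields a finite-dimensional path $\gamma$ on $[0,1]$ with $\gamma(0)=h$, with $L(\gamma(t))<L_0$ for $t>0$, and with $L(\gamma(1))<\bar L$.

It remains to make the risk monotone. Let
\[
m(t)=\max_{s\ge t}L(\gamma(s)),\qquad \lambda(t)=L_0-t\,(L_0-m(t)).
\]
Then $\lambda$ is continuous and strictly decreasing, $\lambda(t)\ge L(\gamma(t))$, and $\lambda(1)<\bar L$. Let $r_t$ be the residual of $\gamma(t)$. Choose a unit vector $\nu$ such that $p(t)=\ip\nu{\E r_t}$ has $p(0)\ge0$. Adding the constant $\tau\nu$ to the last layer changes the risk by $\tau p(t)+\tau^2/2$. The choice
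\[
\tau(t)=-p(t)+\sqrt{p(t)^2+2\big(\lambda(t)-L(\gamma(t))\big)}
\]
is continuous, vanishes at $t=0$, and makes the risk equal to $\lambda(t)$. \qed

\subsection{Proof of Theorem~\ref{thm:spline}}

A spline with coefficients bounded by $\varrho$ has $l$th derivative $O(\varrho N^l)$ for $l\le2$. So its $C^\alpha$ norm is $O(\varrho N^\alpha)$, and the lower bound follows from Theorem~\ref{thm:sharp}.

For the upper bound, let $Qf$ be the spline whose coefficients are the values of $f$ at the centers of the B-splines. For $l\le k$, the derivative $(Qf)^{(l)}(x)$ is a convex combination of $l$th difference quotients of $f$, taken within $O(1/N)$ of $x$. Hence
\[
\|(Qf)^{(l)}-f^{(l)}\|_\infty\le CN^{-1}\|f^{(l+1)}\|_\infty .
\]
As in the proof of Theorem~\ref{thm:main}, choose $b_p\in C_c^\infty(\reals)$ with $\gamma=\E[r\prod_pb_p(X_p)]>0$. Let $0<\epsilon<1$ and $\omega=\epsilon N\ge1$. The splines $U_p=Q[b_p(x)\ee^{\ii\omega w_{1p}x}]$ and $W=Q[\ee^{\ii\omega z}]$ satisfy
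\[
U_p(x)=b_p(x)\ee^{\ii\omega w_{1p}x}+O(\epsilon),\qquad W^{(d)}(z)=(\ii\omega)^d\big(\ee^{\ii\omega z}+O(\epsilon)\big),\qquad \|W^{(d+1)}\|_\infty\le C\omega^{d+1}.
\]
Take independent uniform phases $\beta_p$ with sum $\bar\beta$, and perturb the first hidden unit by
\[
u_{1p}=a\,\mathrm{Re}(\ee^{\ii\beta_p}U_p),\qquad v_1=-a\,\mathrm{Re}(\ii^{-d}\ee^{\ii\bar\beta}W).
\]
All coefficients change by $O(a)$, and $\E_\beta u_{1p}=0$. Expand $W(z_1+\sum_pu_{1p})$ to order $d$. After multiplication by $\ee^{\ii\bar\beta}$, every monomial in the $u_{1p}$ other than $\prod_pu_{1p}$ has mean zero. With $\kappa=\omega a$, this gives
\[
\E_\beta\big[\ee^{\ii\bar\beta}W(z_1+u_1)\big]=W^{(d)}(z_1)\Big(\frac a2\Big)^d\prod_p\overline{U_p}+O(\kappa^{d+1})
=\Big(\frac{\ii\kappa}2\Big)^d\Big(\prod_pb_p+O(\epsilon+\kappa)\Big).
\]
By Lemma~\ref{lem:expand}, the mean change in risk is at most $-a(\kappa/2)^d(\gamma-C\epsilon-C\kappa)+Ca^2$. Fix $\epsilon$ with $C\epsilon<\gamma/2$, and set $a=AN^{-d/(d-1)}$. Then $\kappa\to0$ as $N\to\infty$, and $\kappa^d=\epsilon^dA^{d-1}a$. So the mean change is negative for a large constant $A$ and all large $N$. \qed

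\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:coercive}}\label{apdx:coercive}

We eliminate ridge functions one at a time, as in \citet{diaconis}. Estimates of this kind belong to the theory of linear superpositions \citep{vitushkin}.

The function $\Lambda(u,v)$ is a sum of terms $\ee^{\lambda\cdot x}f(\xi\cdot x)$, where $(\lambda,\xi,f)$ is $(0,w_q,v_q)$ or $(\pm w_q,e_p,\pm u_{qp}/2)$. Associate with each term the complex line $\lambda+\C\xi$. These lines are distinct, and their collection is invariant under negation.

\paragraph{An estimate up to a compact operator.}
Fix the term with $(\lambda,\xi)=(w_q,e_p)$. For each other term $(\lambda',\xi')$, choose a real vector $\tau\perp\xi'$ as follows. If $\xi'\ne e_p$, require $\tau_p=1$. If $\xi'=e_p$, require $(w_q-\lambda')\cdot\tau>0$. Let $\vartheta$ be a smooth probability density supported in a short interval $(0,s_0)$. The operator
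\[
G\mapsto G-\int\ee^{-s\lambda'\cdot\tau}\,G(\cdot+s\tau)\,\vartheta(s)\,ds
\]
annihilates the term $(\lambda',\xi')$. On $\ee^{z_q}f(x_p)$ it acts only on $f$. If $\tau_p=0$, it multiplies $f$ by a nonzero constant. If $\tau_p=1$, it subtracts from $f$ its convolution with a smooth kernel.

These operators commute. Apply their product to $\Lambda(u,v)$ on the box where $x_p\in[-1,0]$ and the other coordinates lie in $[-\frac12,\frac12]$. For small $s_0$, this uses only values on $\Omega$. The result is a nonzero multiple of $\ee^{z_q}(u_{qp}-\mc K_{qp}u_{qp})(x_p)$, where $\mc K_{qp}$ is an integral operator with bounded kernel. Using $\tau_p=-1$ instead handles $x_p\in[0,1]$. Summing over $q$ and $p$, we obtain a compact operator $\mc K$ on $L^2(-1,1)^{nd}$ such that, for all $u$ and $v$,
\begin{equation}\label{eq:fredholm}
a(u)\le C\|\Lambda(u,v)\|+a(\mc Ku).
\end{equation}

Suppose the lemma fails. Then there is a sequence $(u^{(i)},v^{(i)})$ with $u^{(i)}$ normalized, $a(u^{(i)})=1$, and $\Lambda(u^{(i)},v^{(i)})\to0$. Along a subsequence $\mc Ku^{(i)}$ converges. Applying \eqref{eq:fredholm} to differences shows that $u^{(i)}$ converges to a normalized $u$ with $a(u)=1$. We show that $u=0$, which is a contradiction.

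\paragraph{Identification of the limit.}
Repeat the elimination with the differential operators $\partial_\tau-\lambda'\cdot\tau$, and pass to the limit in distributions. Each $u_{qp}$ solves a nontrivial homogeneous linear differential equation with constant coefficients. So it is an exponential polynomial, and we have a finite expansion
\[
W:=\sum_q\sinh(z_q)u_q=\sum_{\zeta\in\C^d}P_\zeta(x)\,\ee^{\zeta\cdot x}
\]
with polynomials $P_\zeta$. Passing to the limit also gives $\partial_{\tau_1}\cdots\partial_{\tau_n}W=0$ for every choice of real vectors $\tau_q\perp w_q$. The operator $\partial_\tau+\tau\cdot\zeta$ is injective on polynomials when $\tau\cdot\zeta\ne0$. We conclude that
\begin{enumerate}
\item[(i)] $P_\zeta=0$ unless $\zeta\in\C w_q$ for some $q$;
\item[(ii)] $\partial_\tau P_{w_q}=0$ for every $\tau\perp w_q$.
\end{enumerate}

Suppose that $u_{qp}$ contains an exponent $\mu\ne0$. The corresponding two terms contain the exponents $\pm w_q+\mu e_p$. By (i), each of these points either lies on some $\C w_{q'}$ or is cancelled by another term. In both cases it lies on a second line of our collection. By invariance under negation, both $w_q+\mu e_p$ and $w_q-\mu e_p$ lie on lines other than $w_q+\C e_p$.

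At such an intersection, the $p$th coordinate has the form $\pm w_{q'p}$ or $w_{q'p}w_{qp'}/w_{q'p'}$ with $p'\ne p$. So $w_{qp}+\mu$ and $w_{qp}-\mu$ are signed Laurent monomials in the entries of the $w_q$. Both differ from $w_{qp}$, and their sum is $2w_{qp}$. This contradicts algebraic independence.

Hence all $u_{qp}$ are polynomials, and $P_{w_q}=u_q/2$. By (ii), $u_q=P(z_q)$ for a polynomial $P$. Since $u_q$ is a sum of univariate functions, $0=\partial_1\partial_2u_q=w_{q1}w_{q2}P''(z_q)$. So $P$ is affine, and the normalization forces $u=0$. \qed

\subsection{Proof of Theorem~\ref{thm:conn}}\label{apdx:conn}

The risk is continuous on the locally convex space of all networks with continuous components, so $\{L<\bar L\}$ is open there. A path in this set can be covered by finitely many convex open subsets of it. It can therefore be replaced by a polygonal path whose intermediate vertices lie in any given dense subspace. So it suffices to join two smooth networks $h^0,h^1\in\{L<\bar L\}$ by a path of continuous networks.

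Let $h^t=(1-t)h^0+th^1$. Fix a continuous $f$ with $|f|\le M$ and $\E\,\ell(f(X),Y)<\bar L$. We modify the hidden layers slightly so that, for every $t$, one coordinate almost determines the input. The staircase encoding that we use goes back to \citet{kolmogorov}.

Let $\sigma_N:\reals\to\reals$ equal $k/N$ on $[k/N,(k+1)/N-N^{-2}]$ for each integer $k$, and interpolate linearly in between. Apply it coordinatewise. Let $G$ be the set of points of $(\mathbb Z/N)^{d_x}$ in a large fixed cube. A \emph{slab} is a subset of $G$ obtained by fixing one coordinate. Since $X$ has a density, $\Pr(\sigma_N(X)\notin G)\to0$ as $N\to\infty$. The probability that $\sigma_N(X)$ lies in a given slab also tends to zero, uniformly over slabs. Define
\[
\tilde h_1^t(x)=h_1^t(\sigma_N(x))+\sum_pP_{1,p}(\sigma_N(x_p))\,e_1,\qquad
\tilde h_i^t(z)=h_i^t(z)+P_i(z_1)\,e_1\quad(2\le i\le H),
\]
where the $P$'s are polynomials of degree at most $|G|+3$. These layers respect the architecture. Let $\zeta_i^t(x)$ be the first coordinate of $\tilde h^t_{i:1}(x)$.

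\paragraph{Few collisions.}
We claim that the $P$'s can be chosen arbitrarily small so that, for every $t$ and $i\le H$, the map $\zeta_i^t$ is injective on $G$ with $i$ slabs removed. The slabs may depend on $t$. We use the following fact. Suppose two affine equations in a vector $P\in\reals^D$ depend smoothly on a real parameter $t$ and have independent linear parts. Then almost no $P$ solves both at a common $t$, because the solutions $(t,P)$ form a manifold of dimension $D-1$.

For $i=1$, a collision $\zeta_1^t(x)=\zeta_1^t(x')$ is an affine equation in the grid values of the $P_{1,p}$. It involves exactly the values $P_{1,p}(x_p)$ and $P_{1,p}(x_p')$ for which $x_p\ne x_p'$. Equations involving different sets of values are independent. So for almost every choice, all collisions at a given $t$ involve the same set of values. Removing the slab that corresponds to one of these values removes a point from each colliding pair.

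For $i\ge2$, fix the earlier polynomials and take two different pairs of points of $G$. On the open set of $t$ where $\zeta_{i-1}^t$ is injective on their union, the two collision equations in $P_i$ are independent. So for almost every $P_i$, at most one pair of the remaining points collides at any given $t$. Removing one more slab proves the claim.

\paragraph{The path.}
For each $t$, choose a last layer $z\mapsto g(z_1)$, with $g$ continuous and $|g|\le M$, such that $g(\zeta_H^t(x))=f(x)$ on the remaining points of $G$. The output is bounded by $M$, and it equals $f(\sigma_N(X))$ with probability tending to one. So for large $N$ the risk is below $\bar L$, uniformly in $t$. Nothing so far used the risks of $h^0$ and $h^1$, so this also shows that $\{L<\bar L\}$ is nonempty.

The same $g$ works for all nearby $t$. Since $L$ is convex in the last layer, a partition of unity on $[0,1]$ gives a continuous family $g^t$ whose risk stays below $\bar L$. Finally, take $N$ large and the $P$'s small. Then we can move linearly from the hidden layers of $h^0$ to those of $\tilde h^0$ inside $\{L<\bar L\}$, keeping the last layer fixed. By convexity we can then move the last layer linearly to $g^0$. Doing the same at $t=1$ completes the path. \qed

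\end{document}
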